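# A short proof of polynomial coupling time for dichotomized formal contexts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vinogradov stated an explicit polynomial bound on the mean running time of the coupling Markov chain that generates a concept of a dichotomized context with $k$ objects and $2n\le k$ attributes. We prove the bound $(k+2n)\left(1+\frac{k+2}{4n}\right)$ for every dichotomized context by counting how often an attribute enters and leaves one intent. This implies Vinogradov's inequality for $k\le 4n\ln(2n)$. His inequality cannot be proved in full, because it is false: for fixed $\delta>0$ and large $n$, we give counterexamples for every $k\ge(4+\delta)n\ln n$. Thus the short proof establishes polynomiality for all dichotomized contexts, and the explicit inequality in asymptotically the whole range of $k$ where it is valid.

**Keywords**

concept lattice, dichotomic scaling, coupling time, counterexample

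## 1. Introduction

Finn's JSM-method forms hypotheses from attributes shared by training examples. Kuznetsov [1] expressed it in the language of Formal Concept Analysis (FCA) [2]. Since a context can have exponentially many concepts, Vinogradov [3] proposed to sample them. His algorithm applies the same random operations to the least and the greatest concept until they meet. This is a monotone coupling, of the kind used by Propp and Wilson [4].

The closest earlier work is [5], which treats *dichotomized* contexts: each of $n$ attributes is accompanied by its negation. Let $k$ be the number of objects, $N=k+2n$, and $T$ the number of steps of the algorithm. Assume that $2n\le k$ and that no attribute is shared by all objects. Theorem 2 of [5] then asserts

$$
\mathbb ET\le \frac{N\,(k^2+k(2n+1)+4n^2+2n)}{2n\,(k^2+k+2n)}+\frac{(k+1)N^2}{k^2+k+2n}\left(\ln(2n)+\frac1{1-e^{-1}}\right). \tag{1}
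$$

The argument there combines a first-step recurrence, a second coupling that compares states, a coupon-collector estimate and a decomposition of trajectories. A polynomial bound is also announced in the abstract of [6]. Our comments concern the text of [5] only.

We show that every dichotomized context satisfies

$$
\mathbb ET\le N\left(1+\frac{k+2}{4n}\right).
$$

The proof needs none of those four devices. It rests on one observation: the algorithm stops when it draws the negation of an attribute in the upper concept's intent. In particular, $m,\neg m$ is a reset word in the sense of automata theory; see [7] for synchronization by random inputs.

Our bound proves the polynomiality claimed in [5], but it implies (1) only in a restricted range, which includes $k\le4n\ln(2n)$. **A restriction is unavoidable, because (1) is false as stated.** Section 4.2 gives counterexamples and locates the faulty step. The proof of the upper bound does not use that section.

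## 2. Background

### 2.1. Contexts and concepts

A **context** consists of finite nonempty sets $G$ of objects and $M$ of attributes, with a relation saying which objects have which attributes. For a set $A$ of objects, $A'$ denotes the set of their common attributes. For a set $B$ of attributes, $B'$ denotes the set of objects having all of them. The maps $A\mapsto A''$ and $B\mapsto B''$ are closure operators, whose closed sets are called **extents** and **intents**. A **concept** is a pair $(A,B)$ with $A'=B$ and $B'=A$. Either component determines the other.

To **dichotomize** a context with $M=\{m_1,\dots,m_n\}$, replace $M$ by
$$M^+=\{m_1,\neg m_1,\dots,m_n,\neg m_n\},$$
where an object has $\neg m_j$ exactly when it lacks $m_j$. From now on all concepts refer to $M^+$. We put $\neg\neg m=m$ and $d(m)=|\{m\}'|$, so that
$$d(m)+d(\neg m)=k.$$

### 2.2. The coupling Markov chain

Let $x_1,x_2,\dots$ be independent uniform draws from the $N$-element set $X=G\sqcup M^+$. An object $g$ and an attribute $m$ act on concepts by

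$$
g:\ (A,B)\mapsto\big((A\cup\{g\})'',\,B\cap\{g\}'\big),\qquad
m:\ (A,B)\mapsto\big(A\cap\{m\}',\,(B\cup\{m\})''\big). \tag{2}
$$

Algorithm 1 of [5] starts from the **lower** concept $(A_0,B_0)=(\emptyset,M^+)$ and the **upper** concept $(C_0,D_0)=(G,G')$. At step $t$ it applies $x_t$ to both, obtaining $(A_t,B_t)$ and $(C_t,D_t)$. Its running time is
$$T=\min\{t:A_t=C_t\}.$$
Both operations preserve inclusion of extents, so $A_t\subseteq C_t$ for all $t$.

**Example 1.** Let $g_1,g_2,g_3,g_4$ have the rows $11,10,01,00$ over $m_1,m_2$. The draws $m_1,g_1,\neg m_1$ move the pair $(A_t,C_t)$ as follows:
$$(\emptyset,G)\to(\emptyset,\{g_1,g_2\})\to(\{g_1\},\{g_1,g_2\})\to(\emptyset,\emptyset).$$
The attribute $m_1$ is still in the upper intent when its negation is drawn, and this ends the run.

## 3. Technical tools

The first lemma is the standard computation behind Wald's identity. Times $t$ are counted from $0$.

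**Lemma 1.** *Let $\tau$ be a stopping time, and let each set $Z_t\subseteq X$ be determined by $x_1,\dots,x_t$. The mean number of times $t<\tau$ with $x_{t+1}\in Z_t$ equals $\frac1N\,\mathbb E\sum_{t<\tau}|Z_t|$.*

*Proof.* Given $x_1,\dots,x_t$, the event $\{t<\tau,\ x_{t+1}\in Z_t\}$ has probability $\mathbf 1_{t<\tau}|Z_t|/N$. Take expectations and sum over $t$. □

**Lemma 2.** *Let $m\in M^+$.*

1. *If $x_{t+1}=m$, then $m\in D_{t+1}$.*
2. *If $m\in D_t\setminus D_{t+1}$, then $x_{t+1}$ is one of the $d(\neg m)$ objects lacking $m$.*
3. *If $m\in D_t$ and $x_{t+1}=\neg m$, then $T\le t+1$.*

*Proof.* The first two claims are read off from (2). In the third, all objects of $C_t$ have $m$, so $A_{t+1}\subseteq C_{t+1}=C_t\cap\{\neg m\}'=\emptyset$. □

## 4. Main result

### 4.1. The upper bound

**Theorem 1.** *For any dichotomized context with $k$ objects and $2n$ attributes, put $\sigma=\sum_{m\in M^+}\frac1{d(m)+1}$. Then*

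$$
\mathbb ET\le N\left(1+\frac1\sigma\right)\le N\left(1+\frac{k+2}{4n}\right).
$$

*Proof.* By Lemma 2, the consecutive draws $m_1,\neg m_1$ stop the algorithm, so $\mathbb ET$ is finite. Let $w_m$ be the mean number of times $t<T$ with $m\in D_t$.

The negation of a member of the upper intent is drawn at most once, since such a draw ends the run. By Lemma 1,

$$
\sum_{m\in M^+}w_m\le N. \tag{3}
$$

Fix $m$. By Lemmas 1 and 2, on average it enters the upper intent at least $(\mathbb ET-w_m)/N$ times and leaves it at most $d(\neg m)\,w_m/N$ times. Entries outnumber exits by at most one. Hence $\mathbb ET-w_m\le N+d(\neg m)\,w_m$, that is,

$$
w_m\ge\frac{\mathbb ET-N}{d(\neg m)+1}.
$$

Summing over $m$ and using (3) gives $(\mathbb ET-N)\,\sigma\le N$, which is the first inequality. Since $\frac1a+\frac1b\ge\frac4{a+b}$ for $a,b>0$, each of the $n$ pairs $m,\neg m$ contributes at least $\frac4{k+2}$ to $\sigma$. This gives the second. □

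**Corollary 1.** *Inequality (1) holds for every dichotomized context with $k\le4n\ln(2n)$.*

*Proof.* Theorem 1 gives $\mathbb ET\le\frac N{2n}+N(\ln(2n)+1)$. The first summand of (1) is at least $\frac N{2n}$. The second is at least $N(\ln(2n)+1)$, because $(k+1)N\ge k^2+k+2n$. □

For fixed $n$, the right side of (1) grows linearly in $k$. This feature holds without any restriction on $k$.

**Corollary 2.** *Every dichotomized context satisfies $\mathbb ET\le8nN$.*

*Proof.* If $d(m)\le2n$ for some $m$, then Theorem 1 gives $\mathbb ET\le(2n+2)N$.

Otherwise each attribute is missing from more than $2n$ objects, and $k>4n$. Cut the draws into blocks of length $\ell=\lceil\frac k{2n}\ln(4n)\rceil$. A block consists only of objects with probability
$$\left(\frac kN\right)^{\ell}\ge\frac kN\,e^{-2n(\ell-1)/k}\ge\frac k{4nN}.$$
Given this, its objects share an attribute with probability at most $2n(1-2n/k)^\ell\le\frac12$. A block of objects with no common attribute empties both intents, so the concepts meet. The blocks are independent, and therefore
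$$\mathbb ET\le\frac{8nN\ell}k\le(4\ln(4n)+2)N\le8nN.\qquad\square$$

### 4.2. Sharpness and the failure of (1)

We build a context with a small set $H$ of special objects. For a long time the upper extent contains many of them, while the lower extent contains few.

Fix $0<\varepsilon<1$ and put
$$
\rho=2^{-8/\varepsilon},\qquad h=\lfloor\rho n\rfloor,\qquad p=\lceil n^{\varepsilon/2}\rceil,\qquad r=\left\lceil\tfrac\varepsilon4\log_2n\right\rceil .
$$
For $n$ large in terms of $\varepsilon$,

$$
\rho^r\le n^{-2},\qquad h\,2^{-2r-1}\ge\sqrt n>r,\qquad p\,2^{-r-1}\ge\tfrac14n^{\varepsilon/4}. \tag{4}
$$

Call $D\subseteq M^+$ **consistent** if it contains no pair $m,\neg m$. The next lemma is the usual random construction of independent families [8] and superimposed codes [9].

**Lemma 3.** *For $n$ large in terms of $\varepsilon$, there is a set $H$ of $h$ objects with the following properties.*

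*(a) For each consistent $D$ with $|D|\le2r+1$, at least $h\,2^{-|D|-1}$ objects of $H$ have all attributes of $D$.*

*(b) For each $S\subseteq H$ with $|S|\le r$ and each $g\in H\setminus S$, there is $j\le p$ such that $g$ has $m_j$ and no object of $S$ has $m_j$.*

*Proof.* Give each object each $m_j$ independently with probability $\frac12$. Chernoff's bound says that a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. By (4), a given instance of (a) therefore fails with probability at most $e^{-\sqrt n/8}$. A given instance of (b) fails with probability at most $(1-2^{-r-1})^p\le\exp(-n^{\varepsilon/4}/4)$. There are at most $2(2n+1)^{2r+1}=e^{O(\ln^2n)}$ instances in total, so with positive probability none fails. □

Say that an object and an attribute **conflict** if the object lacks the attribute. Define sets $L_t\subseteq X$, starting from $L_0=\emptyset$. To obtain $L_{t+1}$ from $L_t$, delete everything in conflict with $x_{t+1}$ and insert $x_{t+1}$. We control these sets by balancing upward and downward crossings of a level, as is customary for queues [10].

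**Lemma 4.** *Let $\tau$ be a stopping time with finite mean. Let $Y\subseteq G$ or $Y\subseteq M^+$, and suppose that each element of $Y$ conflicts with at least $s>0$ elements of $X$. Denote by $v_i(Y)$ the mean number of times $t<\tau$ with $|L_t\cap Y|=i$. Then*
$$v_i(Y)\le(|Y|/s)^i\,\mathbb E\tau .$$

*Proof.* The number $|L_t\cap Y|$ starts at $0$. It rises by at most one per step, and only when an element of $Y$ is drawn. So up to time $\tau$ it falls from $i+1$ no more often than it rises from $i$ to $i+1$. When it equals $i+1$, at least $s$ possible draws make it fall, namely those in conflict with a chosen element of $L_t\cap Y$. (These draws lie outside $Y$.) Lemma 1 gives $s\,v_{i+1}(Y)\le|Y|\,v_i(Y)$. Finally, $v_0(Y)\le\mathbb E\tau$. □

**Theorem 2.** *For each $0<\varepsilon<1$ there is $n_0$ with the following property. For all integers $n\ge n_0$ and $k\ge n\ln n$, some dichotomized context with $k$ objects, $2n$ attributes and $G'=\emptyset$ satisfies*

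$$
\mathbb ET\ge N\left(\frac{4n}{k-n}+n^{\varepsilon-1}\right)^{-1}.
$$

*Proof.* **The context.** Let $G=H\sqcup F$, where $H$ comes from Lemma 3 and $|F|=k-h$. No object of $F$ has any of $m_1,\dots,m_p$. Each $m_j$ with $j>p$ is given to exactly $\lfloor|F|/2\rfloor$ objects of $F$. Put $R=\{m_j,\neg m_j:j\le p\}$ and $Q=M^+\setminus R$. By (a) and the choice of $F$,

$$
d(m)\ge\frac h4\quad(m\in R),\qquad d(m)\ge\frac{k-n}2\quad(m\in Q). \tag{5}
$$

The context has two further properties.

(i) *Every consistent $D$ with $|D|\le2r$ is an intent, and $|D'\cap H|>r$.* If $m\notin D$, then $D\cup\{\neg m\}$ is consistent. By (a), some object of $D'$ lacks $m$, so $m\notin D''$. The count follows from (a) and (4). In particular, $G'=\emptyset$.

(ii) *For $S\subseteq H$ with $|S|\le r$, the set $F\cup S$ is an extent.* By (b), each $g\in H\setminus S$ lacks an attribute $\neg m_j$ that is common to $F\cup S$.

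**The concepts stay apart.** Call a time $t$ *good* if $L_t\cap M^+$ is consistent and $L_t$ has at most $r$ elements in each of $H,R,Q$. Let $\tau\ge1$ be the first time that is not good. Its mean is finite, since the consecutive draws $m_1,\neg m_1$ destroy consistency. We claim that

$$
D_t=L_t\cap M^+,\qquad A_t\subseteq F\cup(L_t\cap H)\qquad\text{for all }t<\tau. \tag{6}
$$

This holds at $t=0$. Suppose that it holds at $t$ and that $t+1<\tau$.

- Let $x_{t+1}$ be an object $g$. Then $D_{t+1}=D_t\cap\{g\}'=L_{t+1}\cap M^+$. The set $F\cup(L_{t+1}\cap H)$ contains $A_t\cup\{g\}$ and is an extent by (ii), so it contains $A_{t+1}$.
- Let $x_{t+1}$ be an attribute $m$. Then $D_t\cup\{m\}=L_{t+1}\cap M^+$ is an intent by (i), so it equals $D_{t+1}$. Also $A_{t+1}=A_t\cap\{m\}'\subseteq F\cup(L_{t+1}\cap H)$.

This proves (6). Together with (i), it gives $|A_t\cap H|\le r<|C_t\cap H|$ for all $t<\tau$. Hence $T\ge\tau$.

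**The mean of $\tau$.** The draw $x_\tau$ either negates an attribute in $L_{\tau-1}$, or belongs to a set $Y\in\{H,R,Q\}$ with $|L_{\tau-1}\cap Y|=r$. So at least one draw of these kinds occurs by time $\tau$, and Lemma 1 gives

$$
N\le\sum_{m\in M^+}v_1(\{m\})+\sum_{Y\in\{H,R,Q\}}|Y|\,v_r(Y). \tag{7}
$$

By Lemma 4, $v_1(\{m\})\le\mathbb E\tau/d(\neg m)$. By (5), the first sum is therefore at most $\left(\frac{8p}h+\frac{4n}{k-n}\right)\mathbb E\tau$.

Each object conflicts with exactly $n$ attributes. Using this and (5), we can apply Lemma 4 to $H,R,Q$ with ratios $|Y|/s$ at most
$$\frac hn,\qquad\frac{8p}h,\qquad\frac{4n}{k-n},$$
respectively. For large $n$ and $k\ge n\ln n$, all three are at most $\rho$. By (4), the second sum in (7) is at most $(h+2n)\rho^r\,\mathbb E\tau\le\frac3n\,\mathbb E\tau$.

For large $n$ we have $\frac{8p}h+\frac3n\le n^{\varepsilon-1}$. Now (7) and $T\ge\tau$ give the result. □

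**Corollary 3.** *Fix $\delta>0$. For all sufficiently large $n$ and every $k\ge(4+\delta)n\ln n$, inequality (1) fails for some dichotomized context with $k$ objects, $2n\le k$ attributes and $G'=\emptyset$.*

*Proof.* Uniformly over these $k$, the right side of (1) is at most
$$N\left(\frac3{2n}+\Big(1+\frac{2n}k\Big)\big(\ln(2n)+2\big)\right)=(1+o(1))\,N\ln n .$$
Theorem 2 with $\varepsilon=\frac12$ gives a context with $\mathbb ET\ge(1+\frac\delta4-o(1))\,N\ln n$. □

The discrepancy can be a power of $n$. For $k=n^2$, inequality (1) would give $O(n^2\ln n)$ steps. Theorem 2 gives contexts that need on average at least $\frac12n^{3-\varepsilon}$ steps, for any fixed $\varepsilon\in(0,1)$ and large $n$.

**Remark.** A faulty step in [5] occurs in the estimate of $\mathbb ET_0'(E)$ within the proof of its Theorem 2. In the notation of that paper, the sum $\sum_{l\ge1}\mathbb P[H_l(s_j)]$ is replaced by $\mathbb P[X_1=s_j\mid X_0=s_0]$. The latter is only the first term of the sum, so the replacement does not yield an upper bound.

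## 5. Conclusion

Polynomial mean running time on dichotomized contexts follows from one count of entries into and exits from the upper intent. The explicit inequality of [5] holds for $k\le4n\ln(2n)$. For fixed $\delta>0$ and large $n$, it has counterexamples whenever $k\ge(4+\delta)n\ln n$.

The count is also asymptotically exact over a wide range. Fix $0<\gamma<1$ and let $n\ln n\le k\le n^{2-\gamma}$. Theorem 1, together with Theorem 2 for $\varepsilon=\gamma/2$, shows that the largest mean running time among dichotomized contexts of this size is $(1+o(1))\,k^2/(4n)$ as $n\to\infty$.

These results concern running time only. They make no claim about the distribution of the generated concept or about contexts that are not dichotomized.
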